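# Flattening the Stationary Distribution of a Directed Graph by Changing Few Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an undirected graph, the stationary random walk uses every edge equally often. In a directed graph it may use one link exponentially more often than another, so a cut of small conductance can contain many links. We prove that this can always be repaired by a sparse change. In any directed graph with $m$ links, one can delete or increase the weight of at most $\varepsilon m$ links so that the random walk restricted to each resulting strong component uses all of its links equally often up to a factor $K$, and has conductance at least $1/(K\log m)$. The factor $K=\exp(O(\varepsilon^{-1}\log^3(1/\varepsilon)))$ depends neither on the size of the graph nor on its degrees. We also show that $K$ must be exponential in $1/\varepsilon$, and that for fixed $\varepsilon\le 1/4$ the factor $\log m$ is optimal.

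## 1. Introduction

There are two ways to measure a cut in a directed graph. We can count the links that cross it, or we can ask how often the stationary random walk crosses it. The second measure governs mixing, and it is the one controlled by the directed Cheeger inequality [Chung 05] and by the PageRank sweep of Andersen, Chung, and Lang [Andersen et al. 08]. Those authors note as a drawback of their method that it may return a cut with many links, each carrying very little probability. The disparity can be enormous: on $n$ vertices, the largest possible ratio of two stationary probabilities is $(2/3+o(1))(n-1)!$ [Aksoy et al. 16].

We ask whether this disparity is robust. Is there a directed graph in which the two measures remain far apart, however we alter one percent of the links?

Earlier work supplies parts of an answer. A directed expander decomposition deletes few links and leaves strong components in which every cut has many links [Bernstein et al. 20, Fleischmann et al. 25]. Its guarantee concerns counts, and does not make the stationary distribution of a component nearly proportional to its degrees. Directed Laplacian solvers decompose a graph after an Eulerian rescaling, so they measure links by the rescaled weights [Cohen et al. 17]. If every cut has comparable sizes in its two directions, Hoffman's circulation theorem gives weights under which the walk uses all links comparably often. This idea underlies the work of [Ene et al. 16] and [Lau et al. 23], but it may reweight every link.

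Sparse changes have been studied as an optimization problem. Gillis and Van Dooren compute perturbations of least $\ell_1$ norm that produce a prescribed stationary distribution, and they suggest controlling the mixing rate at the same time as a further problem [Gillis and Van Dooren 24]. Eigenvector centrality can be controlled from a subset of the vertices [Nicosia et al. 12]. In the other direction, changing a few rows of a transition matrix has little effect under suitable mixing and hitting conditions [Como and Fagnani 15]. We know of no earlier result that changes a small fraction of the links of an arbitrary directed graph and bounds the remaining disparity independently of the size of the graph.

In this paper we prove such a result. After deleting some links and increasing the weights of others, at most $\varepsilon m$ in all, the stationary probabilities of any two links in the same strong component differ by a factor that depends only on $\varepsilon$. The two measures then agree, up to a constant, on every cut of every component. The components can also be made to have conductance $\Omega_\varepsilon(1/\log m)$, each with respect to its own stationary distribution. This gives an expander decomposition for directed random walks with the same dependence on $m$ as in undirected graphs. If the cuts of the graph are balanced and grow at least as fast as those of a planar grid, a constant disparity can be reached without deletions.

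The result has three limitations. The walk on a component ignores links that leave it, as directed expander decompositions also do. The size of a change is the number of links affected, and an affected link may receive a large constant weight. Finally, the theorem is an existence statement.

The paper is organized as follows. Section 2 contains definitions and standard facts about flows. Section 3 states the main theorem and reduces it to a class of graphs that need no deletions, which are treated in Section 4. Section 5 gives the lower bounds, and Section 6 lists open questions. The lemmas are proved in Section 7.

## 2. Preliminaries

Let $G=(V,E)$ be a directed graph with $m$ links. Parallel links are allowed, and loops are not. The degree $d(v)$ is the sum of the in-degree and the out-degree $d_{\rm out}(v)$. The volume $\operatorname{vol}(S)$ is the sum of the degrees in $S$, so $\operatorname{vol}(V)=2m$. We write $\overline{\operatorname{vol}}(S)=\min(\operatorname{vol}(S),\operatorname{vol}(\bar S))$, and we write $\partial S$ for the set of links from $S$ to $\bar S$. Logarithms are in base 2, and $\lg t=1+\log t$.

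A *weighting* is a function $w:E\to[0,\infty)$. It *changes* the link $e$ if $w(e)\ne1$, and it *deletes* $e$ if $w(e)=0$. A *component* is a strong component with at least two vertices in the graph of undeleted links. We regard a component as a graph in its own right, so its degrees, volumes, and cuts involve only its own links.

### 2.1. Two Notions of Conductance

Let $G$ be strongly connected and let $w$ be positive. The random walk leaves each vertex along a link chosen with probability proportional to its weight. Let $\pi$ be its stationary distribution, and let $\pi(e)$ be the probability that a stationary step uses the link $e$. For a nonempty proper subset $S$, put
$$
\Phi(S)=\frac{\pi(\partial S)}{\min(\pi(S),\pi(\bar S))},
\qquad
h(S)=\frac{|\partial S|}{\overline{\operatorname{vol}}(S)}.
$$
The first quantity is the conductance used in [Andersen et al. 08], and the second counts links.

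**Definition 2.1.** The walk is *$K$-flat* if $\pi(e)\le K\pi(e')$ for all links $e$ and $e'$.

**Proposition 2.2.** *If the walk is $K$-flat, then $1/(Km)\le\pi(e)\le K/m$ for every link $e$, and for every nonempty proper subset $S$,*
$$
\frac{2}{K}\,h(S)\le\Phi(S)\le 2K\,h(S).
$$

*Proof.* The first claim holds because the numbers $\pi(e)$ sum to 1. By stationarity, $2\pi(v)$ is the sum of $\pi(e)$ over the $d(v)$ links at $v$. Hence $2\min(\pi(S),\pi(\bar S))/\overline{\operatorname{vol}}(S)$ lies between $\min_e\pi(e)$ and $\max_e\pi(e)$. The same is true of $\pi(\partial S)/|\partial S|$. □

### 2.2. Flows and Circulations

A *flow* is a function $x:E\to\mathbb R$. A negative value represents movement against the direction of a link. The divergence $\operatorname{div}x(v)$ is the sum of $x$ over the links leaving $v$, minus the sum over the links entering $v$. A *circulation* is a flow with zero divergence.

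Suppose that $G$ is strongly connected, that $F$ is a positive circulation, and that $w$ is proportional to $F$ on the links leaving each vertex. Then $\pi(e)$ is proportional to $F(e)$.

We use the following classical results. The first two may be found in [Schrijver 03].

**Proposition 2.3.**

1. (Hoffman) *If $0<\eta\le 1$ and $|\partial S|\ge\eta|\partial\bar S|$ for all $S$, there is a circulation $J$ with $1\le J\le1/\eta$.*
2. *Let $b$ and $U$ be integral. Every vertex $x$ of the polytope $\{0\le x\le U,\ \operatorname{div}x=b\}$ is integral, and the links with $0<x(e)<U$ form a forest when directions are ignored.*
3. [Lovász 76, Cherkassky 77] *Consider an undirected graph with integer capacities and at least two terminals. There is a family of paths with nonnegative weights, each joining two distinct terminals, that respects the capacities and has the following property. For every terminal, the total weight of the paths ending there equals the minimum capacity of a cut separating it from the other terminals.*

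### 2.3. Sturdy Graphs

Throughout the paper, $\eta\le10^{-4}$ is the reciprocal of a positive integer, and $s=\eta^{-48}$. We have not optimized these constants.

**Definition 2.4.** A strongly connected graph with at least two vertices is *$\eta$-sturdy* if every nonempty proper subset $S$ satisfies
$$
|\partial S|\ge\eta\,|\partial\bar S|
\qquad\text{and}\qquad
|\partial S|\ge\eta\sqrt{\overline{\operatorname{vol}}(S)}. \tag{2.1}
$$

The out-ball of radius $i$ about $v$ consists of the vertices reachable from $v$ in at most $i$ steps. In-balls are defined symmetrically, and a *ball* is a set of either kind. Increasing the radius of a ball $B$ by one increases its volume by at least $\min(|\partial B|,|\partial\bar B|)$.

**Proposition 2.5.** *In an $\eta$-sturdy graph, every ball of radius $i$ has volume greater than $\min((\eta i/3)^2,m)$.*

*Proof.* A ball of radius 0 has volume at least 1. If a ball has volume $k\le m$, the next one has volume at least $k+\eta\sqrt k\ge(\sqrt k+\eta/3)^2$. □

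## 3. Flattening an Arbitrary Directed Graph

Our main result is the following.

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2]$ there is a number $K=\exp(O(\varepsilon^{-1}\log^3(1/\varepsilon)))$ with the following property. Every directed graph with $m$ links has a weighting, with values in $\{0\}\cup[1,K]$, that changes at most $\varepsilon m$ links and is such that in every component,*

1. *the random walk is $K$-flat, and*
2. *every nonempty proper subset $S$ has $\Phi(S)\ge1/(K\log m)$.*

In particular, the conductance bound of [Lovász and Simonovits 90] shows that the lazy walk on each component mixes in $O_\varepsilon(\log^3m)$ steps from every starting vertex.

The obvious approach would be to cut wherever the stationary distribution is uneven, and then to repeat. The difficulty is that each cut changes the stationary distribution throughout the pieces, so it is hard to measure progress. We therefore make all deletions by counting links, without reference to the walk. This leaves sturdy components, which we flatten by increasing weights.

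**Theorem 3.2.** *Let $G$ be $\eta$-sturdy with $m$ links. Let $r\ge1$ be an integer such that every ball of radius $r$ has volume greater than $\min(s^2,m)$. Then there is a weighting with values in $[1,s^{5r}]$ that changes at most $8\eta m$ links and makes the walk $s^{5r}$-flat.*

By Proposition 2.5, one may always take $r=3s/\eta$. The next lemma provides components for which a much smaller radius suffices. For $k\geq 1$, define
$$
\iota(k)=\sqrt k+\frac{k}{\lg m}+\frac{k\cdot\mathbf 1[k\le s^2]}{\lg (s^2)}.
$$

**Lemma 3.3.** *From any directed graph with $m\geq 1$ links, one can delete at most $12\eta m$ links so that in every component, every nonempty proper subset $S$ satisfies*
$$
|\partial S|\ge\eta\,|\partial\bar S|
\qquad\text{and}\qquad
|\partial S|\ge\eta\,\iota(\overline{\operatorname{vol}}(S)). \tag{3.1}
$$

Theorem 3.2 is proved in Section 4 and Lemma 3.3 in Section 7. Together they give the main theorem.

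*Proof of Theorem 3.1.* Let $1/\eta=\max(10^4,\lceil20/\varepsilon\rceil)$, and apply Lemma 3.3. Every component is then $\eta$-sturdy.

Consider a component with $m'$ links. By (3.1), the volume of a ball grows by a factor of at least $1+\eta/\lg(s^2)$ per step until it exceeds $\min(s^2,m')$. So Theorem 3.2 applies to all components with a common radius $r=O(\eta^{-1}\log^2s)$. Use the resulting weights inside the components, and give weight 1 to the other undeleted links. At most $12\eta m+8\eta m\le\varepsilon m$ links are changed.

Let $K=s^{5r}/\eta$, which is $\exp(O(\eta^{-1}\log^3(1/\eta)))$. Each walk is $s^{5r}$-flat, and hence $K$-flat. If there is any component, then $m\ge2$, and Proposition 2.2 and (3.1) give
$$
\Phi(S)\ge\frac{2h(S)}{s^{5r}}\ge\frac{2\eta}{s^{5r}\lg m}\ge\frac1{K\log m}. \qquad\square
$$

## 4. Reweighting a Sturdy Graph

A useful example is the square grid with links in all four directions and with each eastward link doubled. Its stationary distribution grows exponentially from west to east. To flatten it, we leave the drift alone almost everywhere, and return the probability westward along a few heavily weighted roads. The task is to find such roads when the graph has no visible geometry and possibly no short directed cycles.

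Call a flow *natural* if its value on a link depends only on the tail of that link. We will construct a circulation, bounded above and below by positive constants, that is the sum of a natural flow and a nonnegative flow of small support. The first lemma supplies a natural flow that is conserved except at a few terminals.

**Lemma 4.1.** *Let $G$ be strongly connected, let $r\geq 1$, and suppose that every ball of radius $r$ has volume at least $s^2$. There are a nonempty set $T$ with $|T|\le5m/s$ and a natural flow $f$ with $s^{-4r}\le f\le1$ whose divergence vanishes outside $T$.*

The second lemma connects the terminals cheaply, which will let us make their divergences integral.

**Lemma 4.2.** *In an $\eta$-sturdy graph with directions ignored, every nonempty set $T$ is contained in a tree with at most $22\sqrt{m|T|}/\eta$ vertices.*

The third lemma is the main step. It concentrates a flow that is spread over all links onto a small fraction of them, while keeping its values bounded independently of $m$.

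**Lemma 4.3.** *Let $G$ be $\eta$-sturdy. Let $y$ be a flow with $1\le y\le3/\eta$ whose divergence is integral and is nonzero at no more than $\eta^{22}m$ vertices. There is a flow $x$ with $0\le x\le\eta^{-46}$ and $\operatorname{div}x=\operatorname{div}y$ that is nonzero on at most $7\eta m$ links.*

*Proof of Theorem 3.2.* Suppose first that $m\le s^2$. Every out-ball of radius $r$ then meets every in-ball of radius $r$, so the diameter is at most $2r$. We change nothing. If the head of $e$ is the tail of $e'$, then $\pi(e')\ge\pi(e)/m$, and links with the same tail have equal probability. The walk is therefore $m^{2r}$-flat, and $m^{2r}\le s^{4r}$.

Now suppose that $m>s^2$. Take $T$ and $f$ from Lemma 4.1. By Lemma 4.2, the set $T$ lies in a tree whose number of vertices is at most
$$
\frac{22\sqrt5\,m}{\eta\sqrt s}\le50\eta^{23}m\le\eta^{22}m.
$$
The divergence of $f$ is supported on this tree and sums to zero. Hence some flow $\rho_0$ on the tree, of arbitrary signs, has $\operatorname{div}\rho_0=-\operatorname{div}f$. Let $\rho=\rho_0-\lfloor\rho_0\rfloor$. Then $0\le\rho<1$, and $\operatorname{div}(f+\rho)=-\operatorname{div}\lfloor\rho_0\rfloor$ is integral and supported on the tree.

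Take $J$ from Proposition 2.3, and let
$$
y=3J-f-\rho.
$$
We have $1\le y\le3/\eta$ and $\operatorname{div}y=-\operatorname{div}(f+\rho)$, so Lemma 4.3 applies to $y$. With the flow $x$ that it provides,
$$
F=f+\rho+x
$$
is a circulation, and $s^{-4r}\le F\le\eta^{-46}+2\le s$.

Define $w(e)=F(e)/f(e)$. These weights lie in $[1,s^{5r}]$. They equal 1 outside the supports of $\rho$ and $x$, which together contain at most $8\eta m$ links. Since $f$ is natural, $w$ is proportional to $F$ on the links leaving each vertex. Thus $\pi(e)$ is proportional to $F(e)$, and the walk is $s^{5r}$-flat. □

## 5. Lower Bounds

We first show that $\log K$ in Theorem 3.1 is optimal up to the factor $\log^3(1/\varepsilon)$, even if arbitrary nonnegative weights are allowed.

**Proposition 5.1.** *Let $L\ge1$ be an integer with $(2L+1)\varepsilon<1$. There are arbitrarily large strongly connected graphs, with out-degrees at most 2, that have the following property. If a weighting changes at most $\varepsilon m$ links and makes the walk on every component $K$-flat, then $K\ge2^{L-1}$.*

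*Proof.* We use the standard example of a walk with restarts. A gadget has vertices $v_0,\dots,v_L$ and links $(v_{i-1},v_i)$ and $(v_i,v_0)$ for $1\le i\le L$. Take $N\geq 2$ gadgets and join their vertices $v_0$ in a directed cycle.

Since $\varepsilon m=\varepsilon(2L+1)N<N$, some gadget is unchanged, and so it lies within one component. In that gadget $\pi(v_i,v_{i+1})=\pi(v_{i-1},v_i)/2$ for $1\le i<L$. □

The hypercube is the usual obstruction for undirected expander decompositions. It remains one when links can be reweighted separately in the two directions.

**Proposition 5.2.** *Let $G$ be the $d$-dimensional hypercube with links in both directions, so that $m=d2^d$. Suppose that a weighting changes at most $m/4$ links and makes the walk on every component $K$-flat, where $K\le2^{d/4}/d$. Then some component has a subset $S$ with $\Phi(S)\le64/d$.*

*Proof.* An edge of the cube whose ends lie in different strong components has lost at least one of its two links. So at least half of the edges have both ends in the same component, and some component $C$ spans a subgraph of the cube with average degree at least $d/2$. A subgraph of the cube on $N$ vertices has average degree at most $\log N$ [Hart 76], so $|C|\ge2^{d/2}$.

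By flatness, each vertex of $C$ has $\pi(v)\le dK/|C|\le2^{-d/4}$. The entropy of $\pi$ is therefore at least $d/4$. Let $S_i$ consist of the vertices of $C$ whose $i$th coordinate is 0, and let $p_i=\min(\pi(S_i),1-\pi(S_i))$. Entropy is subadditive and the binary entropy of $p$ is at most $2\sqrt p$, so
$$
\frac d4\le2\sum_i\sqrt{p_i}\le2\Big(d\sum_ip_i\Big)^{1/2}.
$$
Thus $\sum_ip_i\ge d/64$. The sets $\partial S_i$ are disjoint, so $\sum_i\pi(\partial S_i)\le1$. It follows that some $i$ with $p_i>0$ has $\Phi(S_i)\le64/d$. □

## 6. Concluding Remarks

### 6.1. Are Both Kinds of Change Needed?

Deletions cannot be avoided in general. Stationarity gives $\pi(\partial S)=\pi(\partial\bar S)$, so a graph that carries a $K$-flat walk satisfies $|\partial S|\le K|\partial\bar S|$ for every $S$. We do not know whether deletions alone can achieve flatness with a constant depending only on $\varepsilon$. We also do not know whether the best constant in Theorem 3.1 is $2^{\Theta(1/\varepsilon)}$.

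### 6.2. Finding the Weights

The proof optimizes exactly in two places. Lemma 3.3 searches for sparse cuts, and Lemma 4.3 minimizes a concave function. The second argument works by exhibiting an improving step, which suggests a local search algorithm, but we have not analyzed one. It would be interesting to find the weighting in nearly linear time, or to compute the weight of a given link by examining only part of the graph.

## 7. Appendix: Proofs of the Lemmas

The decomposition uses the usual charging argument for expander decompositions. The threshold depends on the size of the set, in the manner of [Komlós and Szemerédi 96].

*Proof of Lemma 3.3.* While some component has a set $S$ that violates (3.1), delete the links of $\partial S$. This separates $S$ from the rest of the component. Each step deletes at least one link, so the process ends.

If the first inequality fails, charge $\eta$ to each link of $\partial\bar S$. These links never again lie inside a component, so such charges total at most $\eta m$.

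Otherwise, let $k=\overline{\operatorname{vol}}(S)$, and charge $\eta\,\iota(k)/k$ to each of the $k$ link ends on the side of smaller volume. Every later component on that side has volume at most $k$. The next charge to the same link end therefore has parameter at most $k/2$, and each link end is charged at most once for each range $2^j\le k<2^{j+1}$. Since $\iota(k)/k$ is nonincreasing, its total charge is at most
$$
\eta\sum_{j\ge 0:\ 2^j\le m}\frac{\iota(2^j)}{2^j}
\le\eta\left(\frac1{1-2^{-1/2}}+1+1\right)<5.5\,\eta.
$$
There are $2m$ link ends, so at most $\eta m+11\eta m$ links are deleted. □

*Proof of Lemma 4.1.* Select each vertex $v$ independently with probability $\min(1,d(v)/s)$. The expected number selected is at most $2m/s$. A given ball of radius $r$ contains no selected vertex with probability at most $e^{-s}\le1/s$. Add to the selection every vertex whose in-ball or out-ball of radius $r$ was missed. Since $|V|\le m$, some outcome is a set $T_0$ with $|T_0|\le4m/s$. Every vertex has paths of length at most $r$ to and from $T_0$, and every vertex outside $T_0$ has degree less than $s$.

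From any vertex, the unweighted walk reaches $T_0$ within $r$ steps with probability at least $s^{-r}$. Its expected time to reach $T_0$ is thus at most $rs^r$. Start one walker at the head of every link, and stop each walker as soon as it is in $T_0$. For $v\notin T_0$, let $a_0(v)$ be the expected total number of visits to $v$, including visits at time zero. Then $\sum_va_0(v)\le mrs^r$, so the set
$$
T=T_0\cup\{v\notin T_0:a_0(v)>rs^{r+1}\}
$$
has at most $5m/s$ vertices.

Now use only the walkers whose links have their tails in $T$, and stop them as soon as they are in $T$. For $v\notin T$, the expected number of visits $a(v)$ satisfies $a(v)\le a_0(v)\le rs^{r+1}$. Put $g=1$ on $T$, and put $g(v)=a(v)/d_{\rm out}(v)$ elsewhere. Counting visits according to the link by which they arrive gives
$$
d_{\rm out}(v)\,g(v)=\sum_{(u,v)\in E}g(u)\qquad\text{for }v\notin T. \tag{7.1}
$$
In particular, $g(v)\ge g(u)/s$ for every link $(u,v)$ with $v\notin T$. Following a shortest path from $T$, we find that $g\ge s^{-r}$ everywhere.

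Give each link with tail $u$ the value $g(u)/(rs^{r+1})$. The resulting flow $f$ is natural, and by (7.1) its divergence vanishes outside $T$. Its values lie between $1/(rs^{2r+1})\ge s^{-4r}$ and 1. □

*Proof of Lemma 4.2.* Measure distances with directions ignored. Order $T$ as $t_1,t_2,\dots$, choosing each $t_j$ as far as possible from the set of its predecessors, and let $\ell_j$ be this distance. The vertices $t_1,\dots,t_j$ are at pairwise distance at least $\ell_j$, so their out-balls of radius $i=\lceil\ell_j/2\rceil-1$ are disjoint.

For $j\ge2$, one of these balls has volume at most $2m/j\le m$. Proposition 2.5 gives $i\le3\sqrt{2m/j}/\eta$. Since $j\le m$,
$$
\ell_j\le2i+2\le\frac{11}{\eta}\sqrt{m/j}.
$$
Join each $t_j$ to a nearest predecessor by a shortest path, and take a spanning tree of the union. It has at most $1+\sum_{j\ge2}\ell_j\le22\sqrt{m|T|}/\eta$ vertices. □

To prove Lemma 4.3, we minimize a concave cost, which favors concentrated flows (compare [Zangwill 68]). If the minimizer had large support, that support would contain many long paths. We will show that flow can then be exchanged among these paths while hardly disturbing the other links, and that this lowers the cost.

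An *$L$-segment* is a path on $5L-2$ vertices, with directions ignored. We divide it into three *blocks* of $L$ consecutive vertices, joined by two *bridges* of $L$ links each. The final step in the next proof counts tight constraints, as in [Beck and Fiala 81].

**Lemma 7.1.** *Let $k\ge8$ be an integer, and suppose that at least $k$ links run between $S$ and $\bar S$ whenever both sets have at least $L$ vertices. Given $N\ge1$ vertex-disjoint $L$-segments, there is a circulation $z$ such that*

1. $|z|\le4/k$ *on the links outside the segments,*
2. $|z|\le5$ *on the links of the segments, and*
3. $|z|\ge1/2$ *on at least $NL/2$ links of the segments.*

*Proof.* Ignore directions. Give capacity $\kappa(e)=k$ to the segment links within blocks, and capacity $\kappa(e)=1$ to all other links. For each block $A$, choose a vertex $v_A\in A$, and attach a new terminal $t_A$ to it by an edge of capacity $k$.

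The minimum cut separating $t_A$ from the other terminals has capacity exactly $k$. Indeed, a cheaper cut would contain no edge of capacity $k$. It would then have all of $A$ on one side and all of another block on the other, contrary to the hypothesis. By Proposition 2.3, there is a weighted family of paths between terminals that respects the capacities and has total weight $k$ at every terminal.

Split the $3N$ blocks into classes $\mathcal A$ and $\mathcal B$ so as to maximize the weight of the paths between the classes. Name the classes so that $|\mathcal B|\le3N/2$. Every block has paths of total weight at least $k/2$ to the opposite class, since otherwise moving that block would increase the weight.

For $A\in\mathcal A$, orient its paths to $\mathcal B$ away from $A$, remove the terminal edges, and scale the total weight to 1. This defines a flow $p_A$ on $G$. Its divergence is 1 at $v_A$ and is otherwise supported on $\{v_B:B\in\mathcal B\}$. Each path is used for at most one block $A$, so
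$$
\sum_{A\in\mathcal A}|p_A(e)|\le\frac{2\kappa(e)}k\qquad\text{for every link }e. \tag{7.2}
$$

For each of the $2N$ bridges $j$, let $q_j$ be a unit flow along its segment between the chosen vertices of the two adjacent blocks. These flows have disjoint supports. For $c\in[-1,1]^{2N}$, define
$$
q=\sum_jc_jq_j,
\qquad
z=q-\sum_{A\in\mathcal A}\operatorname{div}q(v_A)\,p_A.
$$
We have $|q|\le1$, and $q$ vanishes outside the segments. Also $|\operatorname{div}q(v_A)|\le2$, so (7.2) gives $|z(e)-q(e)|\le4\kappa(e)/k$. Properties 1 and 2 thus hold for every $c$.

The divergence of $z$ is supported on $\{v_B:B\in\mathcal B\}$. Requiring it to vanish imposes at most $3N/2$ homogeneous linear equations on $c$. Choose a vertex of the nonempty polytope that these equations cut out of the cube. At least $2N-3N/2=N/2$ of its coordinates equal $\pm1$. On all $L$ links of each corresponding bridge, $|z|\ge1-4/k\ge1/2$. □

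*Proof of Lemma 4.3.* Set
$$
U=\eta^{-46},\qquad k=\eta^{-9},\qquad L=\eta^{-20}.
$$
Let $P$ be the polytope of flows $x$ with $0\le x\le U$ and $\operatorname{div}x=\operatorname{div}y$. It contains $y$. Define
$$
\theta(t)=\sqrt{1+t}-1,\qquad\Theta(x)=\sum_e\theta(x(e)).
$$
Since $\Theta$ is concave, it attains its minimum over $P$ at a vertex $x$. By Proposition 2.3, $x$ is integral, and the links with $0<x(e)<U$ form a forest.

We have $\Theta(x)\le\Theta(y)\le m\sqrt{3/\eta}\le m/(2\eta)$. For $t\ge4$ we have $\theta(t)\ge\sqrt t/2$, and therefore
$$
|\{e:x(e)\ge t\}|\le\frac m{\eta\sqrt t}. \tag{7.3}
$$
In particular, at most $\eta m$ links have $x(e)\ge\eta^{-4}$. Call a link *light* if $1\le x(e)<\eta^{-4}$. It suffices to show that fewer than $6\eta m$ links are light, so we suppose otherwise.

We first find many segments made of light links. Call a vertex *special* if it has nonzero divergence or meets a link with $x(e)=U$. By the hypothesis and (7.3), there are at most $3\eta^{22}m$ special vertices. Conservation of flow forces every leaf of the forest to be special, and the forest has no more branching vertices than leaves. The special and branching vertices therefore divide the forest into at most $6\eta^{22}m$ internally disjoint paths. On each of these paths $x$ is constant, again by conservation.

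The interior of a path with $\ell$ links contains at least $\ell/(5L)-1$ vertex-disjoint $L$-segments. Summing over the paths made of light links, we obtain $N$ vertex-disjoint segments, where
$$
N\ge\frac{6\eta m}{5L}-6\eta^{22}m\ge\frac{\eta m}L.
$$
By (2.1), a cut with at least $L$ vertices on each side has at least $\eta\sqrt L=k$ links. Let $z$ be the circulation that Lemma 7.1 provides for these segments.

The circulation $z$ ignores directions, so $x\pm z/5$ need not be nonnegative. To make room for it, we first move slightly toward $y$. Define
$$
\bar x=\Big(1-\frac1k\Big)x+\frac1k\,y,
\qquad
x^\pm=\bar x\pm\frac z5.
$$
Outside the segments, $1/k\le\bar x\le U-1/k$ and $|z|/5\le1/k$. On the segments, $1\le\bar x\le\eta^{-4}$ and $|z|/5\le1$. Hence both $x^+$ and $x^-$ belong to $P$.

The function $\theta$ is increasing with derivative at most $1/2$, and $\bar x\le x+y/k$. The move toward $y$ thus costs little:
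$$
\Theta(\bar x)\le\Theta(x)+\frac{3m}{2\eta k}=\Theta(x)+\frac32\,\eta^8m. \tag{7.4}
$$

By concavity, the average of $\theta(x^+(e))$ and $\theta(x^-(e))$ is at most $\theta(\bar x(e))$ for every link. On the interval $[0,\eta^{-4}+1]$ we have
$$
-\theta''(t)=\tfrac14(1+t)^{-3/2}\ge\eta^6/12.
$$
So on each segment link with $|z(e)|\ge1/2$, that average is smaller than $\theta(\bar x(e))$ by at least
$$
\frac12\cdot\frac1{10^2}\cdot\frac{\eta^6}{12}=\frac{\eta^6}{2400}.
$$
There are at least $NL/2\ge\eta m/2$ such links. Combining this with (7.4) and using $\eta\le10^{-4}$, we obtain
$$
\frac{\Theta(x^+)+\Theta(x^-)}2\le\Theta(x)+\frac32\,\eta^8m-\frac{\eta^7m}{4800}<\Theta(x).
$$
This contradicts the minimality of $x$. □
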